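# A Short Proof of Robust-Optimality for the Event-Trigger Based Energy Harvesting Transmitter

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits a theorem of Cong and Zhou on an event-trigger based transmitter whose energy-harvesting rate is unknown. The channel is static and Gaussian, the power is peak-limited, the battery is unlimited, and all data are present at the start. Each transmission plan may spend only the energy stored when the plan is made. The theorem states that an explicit design minimizes the worst-case transmission time and, when this minimum is infinite, finishes under every harvesting rate under which some design finishes. We prove it from two facts. First, by Jensen's inequality, the design chooses a shortest plan that empties the queue whenever such a plan exists. Second, the unexecuted part of an interrupted plan is still affordable, so replanning never postpones the planned finish. The proof needs no reachable sets, no differentiation, and no tracking of the energy-to-data ratio across events.

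**Index Terms.** Energy harvesting, online algorithm, event trigger, robust-optimal control, transmission time.

## I. Introduction

### A. Motivation and Related Work

An energy harvesting transmitter trades speed against efficiency: a higher power sends data faster but costs more energy per bit. When future arrivals are known, the best schedules can be derived from the concavity of the rate function [1], [2]. When not even their statistics are known, the transmission time has been studied in two frameworks.

The first framework compares an online algorithm with the offline optimum. Vaze [3] introduced the generalized lazy algorithm, which waits until the stored energy suffices and then replans at each arrival as if no more energy would come. He obtained a competitive ratio of two. Nagda, Satpathi and Vaze [4] obtained the same ratio when the receiver also harvests energy. Zheng, Zhou and Niu [5] showed that two is the best possible ratio, and Rezaee, Mirmohseni and Aref [6] treated continuous energy and data arrivals.

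The second framework optimizes the worst case itself. Cong and Zhou [7] considered a peak-limited transmitter that replans whenever a fixed amount of energy has been harvested. Their main result [7, Theorem 1] is that an explicit design, a peak-limited form of the lazy rule, is robust-optimal. Their proof describes the reachable set, finds the fastest plan to each of its points, and optimizes over these points by implicit differentiation. It then follows the ratio of data to energy across events and treats finite and infinite worst cases separately. It takes three lemmas, two propositions and a corollary, spread over five appendices. We know of no other proof of the theorem. This raises a question: *how much of this analysis does robust-optimality require?*

Besides [7], the closest arguments are those of [3] and [4]. They concern discrete arrivals without a peak limit, and their factor-two bounds imply the analogue of the finiteness half of the theorem in those models. The argument in [3] compares residual energy and data with those of the optimal offline schedule. The shorter one [4, Lemmas 8–10 and Theorem 4] combines an inductive bound on the energy per bit, monotonicity of the power, an estimate of the starting time, and a final comparison with the offline optimum. Robust-optimality turns out to need none of these estimates across events.

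### B. Our Contributions

We prove [7, Theorem 1] in full, in the model of [7]. The proof uses one notion, the *clearing plan*: a transmission that empties the queue using only the stored energy. Lemma 1 shows that the design picks a shortest clearing plan whenever a clearing plan exists. Lemma 2 shows that the design then finishes no later than planned. Both halves of the theorem follow because the completed transmission of any competing design is itself a clearing plan for a suitable state.

The ingredients are known, and our contribution is to show that they suffice.

- The use of Jensen's inequality is standard in this area; see, e.g., [2], [4].
- Reusing the rest of the previous plan is the recursive-feasibility argument of model predictive control [8]. Here it replaces the ratio computations of [7, Lemma 2] and [4, Lemmas 8 and 9].
- Testing a competitor against zero harvest, and crediting all of its energy to the initial state, are ideas from [7, Appendix E]. The latter also appears in [3].

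No result of these papers is used in the proof.

### C. Paper Organization and Notation

Sections II and III recall the model and the problem. Section IV states the two lemmas, and Section V states the theorem and its consequences. Section VI gives two examples, and Section VII concludes. The proofs are in the appendices.

Time starts at $t_0=0$. We identify a transmission plan with its translates in time, and we set $Q/0=\infty$ for $Q>0$.

## II. System Model and Event-Trigger Framework

### A. System Model

The battery initially holds energy $E_0\ge0$, and the queue holds $Q_0>0$ bits. The transmit power $p(t)$ lies in $[0,p_{\max}]$, where $0<p_{\max}<\infty$. Power $x$ gives the rate $r(x)=\log_2(1+x)$. Until the queue is empty,

$$
E(t)=E_0+\int_0^t\big(H(\tau)-p(\tau)\big)\,d\tau,\qquad Q(t)=Q_0-\int_0^t r(p(\tau))\,d\tau. \tag{1}
$$

The harvesting rate $H$ is an unknown member of $\mathcal H$, the set of non-negative functions on $[0,\infty)$ that are integrable over every set of finite measure. The zero function is denoted by $H_o$.

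### B. Event-Trigger Based Designs

**Definition 1 (Event Times).** Fix a threshold $\varepsilon>0$. Event $0$ starts at $t_0=0$. Event $n+1$ starts at the first time $t_{n+1}>t_n$ with $\int_{t_n}^{t_{n+1}}H\ge\varepsilon$. If there is no such time, $t_{n+1}=\infty$ and no further event occurs.

The event times depend on $H$ and not on the transmit power. By continuity of the integral,

$$
\int_0^{t_n}H(\tau)\,d\tau=n\varepsilon\qquad\text{whenever } t_n<\infty. \tag{2}
$$

Hence a bounded time interval contains only finitely many events.

**Definition 2 (Design).** At each event time $t_n$ with $Q(t_n)>0$, a design uses the information then available to choose a planned transmit power (PTP). This is a measurable function $\tilde p_n:(t_n,t_n+T_n]\to[0,p_{\max}]$, with $0\le T_n<\infty$, such that

$$
\int_{t_n}^{t_n+T_n}\tilde p_n(\tau)\,d\tau\le E(t_n). \tag{3}
$$

The transmitter follows the PTP until the plan ends, the next event starts, or the queue is empty. It is silent between the end of a plan and the next event.

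We write $p$ both for a design and for the power that it produces.

**Remark 1.** Condition (3) is part of the model of [7], where plans are made assuming zero future harvest and must leave non-negative energy [7, Section II-B and Definition 3]. It cannot be dropped. If $E_0=0$ and the total harvest is $\varepsilon/2$, no design ever transmits, although a transmitter allowed to spend this harvest could clear a small enough queue.

## III. Problem Description

Fix $E_0$, $Q_0$, $p_{\max}$ and $\varepsilon$. Let $\mathcal T(p,H)$ be the first time at which design $p$ empties the queue under $H$, or $\infty$ if it never does. Define

$$
\mathcal T^*=\inf_p\,\sup_{H\in\mathcal H}\mathcal T(p,H),\qquad \mathcal H_f(p)=\{H\in\mathcal H:\mathcal T(p,H)<\infty\}. \tag{4}
$$

The problem posed in [7] has two parts.

**Subproblem 1 (Worst-Case Time).** Find a design $p$ with $\sup_{H\in\mathcal H}\mathcal T(p,H)=\mathcal T^*$.

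**Subproblem 2 (Largest Energy Set).** Find a design $p$ with $\mathcal H_f(p')\subseteq\mathcal H_f(p)$ for every design $p'$.

**Problem 1 (Robust-Transmission-Time (RTT) Problem).** Solve Subproblem 1 if $\mathcal T^*<\infty$, and Subproblem 2 if $\mathcal T^*=\infty$.

## IV. Clearing Plan Analysis

**Definition 3 (Clearing Plan).** Let $E\ge0$ and $Q>0$. A clearing plan of length $T<\infty$ for the state $(E,Q)$ is a measurable function $u:(0,T]\to[0,p_{\max}]$ with

$$
\int_0^T u(\tau)\,d\tau\le E,\qquad \int_0^T r(u(\tau))\,d\tau=Q. \tag{5}
$$

Let $k(x)=r(x)/x$, the number of bits sent per unit of energy at power $x$. Since $r$ is strictly concave and $r(0)=0$, the continuous function $k$ is strictly decreasing. It maps $(0,p_{\max}]$ onto $[K_{\min},K_{\max})$, where

$$
K_{\min}=\frac{r(p_{\max})}{p_{\max}},\qquad K_{\max}=\frac1{\ln2}.
$$

For a state $(E,Q)$, put $K=Q/E$. If $K_{\min}\le K<K_{\max}$, let $p^{\mathrm{bal}}$ be the unique power with $k(p^{\mathrm{bal}})=K$. The plan proposed in [7] holds a constant power $\hat p$ for a time $\hat T$, where

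$$
(\hat p,\hat T)=
\begin{cases}
\big(p_{\max},\;Q/r(p_{\max})\big), & K<K_{\min},\\[2pt]
\big(p^{\mathrm{bal}},\;E/p^{\mathrm{bal}}\big), & K_{\min}\le K<K_{\max},\\[2pt]
(0,\,0), & K\ge K_{\max}.
\end{cases} \tag{6}
$$

**Remark 2.** In [7], $p^{\mathrm{bal}}$ is written with the lower branch $W_{-1}$ of the Lambert function [9]:

$$
p^{\mathrm{bal}}=-\frac{W_{-1}\big(-K\ln2\cdot2^{-K}\big)}{K\ln2}-1 .
$$

This is the same number. With $a=K\ln2\in(0,1)$ and $w=-a(1+x)$, the equation $r(x)=Kx$ becomes $we^w=-ae^{-a}$. Its root $w=-a$ gives $x=0$, and its other real root is $W_{-1}(-ae^{-a})$. The proof does not use this formula.

**Lemma 1 (Shortest Clearing Plan).** *A state $(E,Q)$ has a clearing plan if and only if $K<K_{\max}$. In that case, (6) is a clearing plan of minimum length.*

*Proof:* See Appendix A.

Let $p^{\mathrm R}$ be the design whose PTP in event $n$ is (6) evaluated at $(E(t_n),Q(t_n))$. By Lemma 1, it adopts a shortest clearing plan if there is one and is silent otherwise. In particular, it satisfies (3).

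**Lemma 2 (Replanning Causes No Delay).** *Run $p^{\mathrm R}$ under any $H\in\mathcal H$. If its state at some event time $t_n$ has a clearing plan of length $T$, then $\mathcal T(p^{\mathrm R},H)\le t_n+T$.*

*Proof:* See Appendix B.

## V. Solution to RTT Problem and Role of the Threshold

### A. Optimal Solution to RTT Problem

**Theorem 1 (Robust-Optimality; Cong and Zhou [7, Theorem 1]).** *In the model of Section II, the design $p^{\mathrm R}$ given by (6) solves the RTT problem. More precisely, whether or not $\mathcal T^*$ is finite:*

*(a)* $\displaystyle\sup_{H\in\mathcal H}\mathcal T(p^{\mathrm R},H)=\mathcal T(p^{\mathrm R},H_o)=\mathcal T^*$;

*(b)* $\mathcal H_f(p)\subseteq\mathcal H_f(p^{\mathrm R})$ *for every design* $p$.

*Proof:* See Appendix C.

**Remark 3 (Uniqueness).** The proof in [7] identifies an optimal design with $p^{\mathrm R}$. This identification is valid for the first PTP, but not for the later ones.

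Suppose that $p$ attains $\mathcal T^*<\infty$. By (a), $\mathcal T^*$ is the length $\hat T$ of (6) at $(E_0,Q_0)$. Under $H_o$, the design $p$ executes only its first PTP, which must therefore clear the queue within time $\hat T$. Equality then holds throughout (9) below, and hence in Jensen's inequality. By strict concavity, this PTP equals $\hat p$ almost everywhere on $(0,\mathcal T^*]$.

On the other hand, the design that keeps the initial power $\hat p$ in every event also attains $\mathcal T^*$. It differs from $p^{\mathrm R}$ when $\hat p<p_{\max}$ and event $1$ starts before $\mathcal T^*$, because the extra energy then makes $p^{\mathrm R}$ raise its power.

### B. Discussion of the Triggering Threshold

The optimal value and the optimal energy set can now be read off.

**Corollary 1 (Explicit Optimum).** *Let $m$ be the least non-negative integer with $E_0+m\varepsilon>Q_0\ln2$. Then*

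$$
\mathcal H_f(p^{\mathrm R})=\Big\{H\in\mathcal H:\ \int_0^tH(\tau)\,d\tau\ge m\varepsilon\ \text{ for some } t<\infty\Big\}. \tag{7}
$$

*If $m=0$, then $\mathcal T^*$ is the length $\hat T$ in (6) at $(E_0,Q_0)$. Otherwise $\mathcal T^*=\infty$.*

*Proof:* See Appendix D.

Thus $\mathcal T^*$ does not depend on $\varepsilon$, and the set (7) depends on $\varepsilon$ only through $m\varepsilon$. Dividing $\varepsilon$ by a positive integer cannot increase $m\varepsilon$, which gives the inclusion in [7, Proposition 3]. That inclusion need not be strict: if $Q_0\ln2-E_0=1.5$, the thresholds $1$ and $2$ both give $m\varepsilon=2$.

## VI. Numerical Examples

We evaluate Corollary 1 in two scenarios simulated in [7, Section VI]. Both have $Q_0=1$ and $p_{\max}=3$.

**Scenario 1.** Let $E_0=1$. Then $K=1$ and $p^{\mathrm{bal}}=1$, so $\mathcal T^*=1$. This is the worst transmission time reported in [7].

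**Scenario 2.** Let $E_0=0.2$ and $\varepsilon=0.01$, with $H(t)=a|\sin t|$ on $[0,1]$ and $H(t)=0$ afterwards. Since $\ln2-0.2\approx0.493$, we have $m\varepsilon=0.5$. The transmission therefore finishes exactly when $a\ge0.5/(1-\cos1)\approx1.088$. This agrees with the simulated cutoff of $1.1$ in [7].

## VII. Conclusion

In the event-trigger model of Cong and Zhou, robust-optimality follows from two properties of their design:

- **Shortest plan:** it empties the queue as fast as the stored energy allows, and it saves all its energy when emptying the queue is impossible.
- **No delay from replanning:** the rest of an interrupted plan remains affordable, so the next plan ends no later.

Concavity of the rate function enters the proof only to identify the shortest plan with the formula (6).

## Appendix A: Proof of Lemma 1

Suppose $K<K_{\max}$. In both of the first two rows of (6), $\hat p$ is the largest $x\in(0,p_{\max}]$ with $k(x)\ge K$, and $\hat T=Q/r(\hat p)$. For the second row, the latter follows from $r(\hat p)=\hat p\,Q/E$. The plan thus sends $Q$ bits and spends energy $\hat p\hat T=Q/k(\hat p)\le E$, so it is a clearing plan.

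Now let $u$ be any clearing plan for $(E,Q)$, with length $T$ and mean power $x=\frac1T\int_0^Tu$. Since $Q>0$, we have $T>0$ and $x\in(0,p_{\max}]$. Jensen's inequality for the concave function $r$ gives $Q\le T\,r(x)$, and (5) gives $Tx\le E$. Hence

$$
K=\frac QE\le\frac{T\,r(x)}{Tx}=k(x)<K_{\max}. \tag{8}
$$

So a clearing plan exists only if $K<K_{\max}$. Moreover, (8) and the maximality of $\hat p$ give $x\le\hat p$. Therefore

$$
T\ge\frac Q{r(x)}\ge\frac Q{r(\hat p)}=\hat T. \tag{9}
$$

∎

## Appendix B: Proof of Lemma 2

By Lemma 1, the PTP of event $n$ is a clearing plan with $T_n\le T$. Either it empties the queue by time $t_n+T_n$, or event $n+1$ interrupts it with data left.

In the second case, its unexecuted part would send exactly the remaining $Q(t_{n+1})$ bits. That part costs at most $E(t_n)-\int_{t_n}^{t_{n+1}}\tilde p_n$, which is at most $E(t_{n+1})$ because $H\ge0$. It is therefore a clearing plan for the state at $t_{n+1}$. By Lemma 1, the new PTP is a clearing plan that is no longer:

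$$
t_{n+1}+T_{n+1}\le t_n+T_n\le t_n+T .
$$

The same argument applies at each later interruption. All interruptions occur before $t_n+T$, so there are finitely many of them. The last plan adopted empties the queue by time $t_n+T$. ∎

## Appendix C: Proof of Theorem 1

Let $p$ be any design, and let $H$ be such that $T=\mathcal T(p,H)<\infty$. Let $N$ be the last index with $t_N<T$. By (1) and (2), the design spends $E_0+N\varepsilon-E(t_N)$ up to time $t_N$. By (3), it spends at most $E(t_N)$ on $(t_N,T]$. Its transmission on $(0,T]$ therefore shows that

$$
(E_0+N\varepsilon,\;Q_0)\ \text{ has a clearing plan of length } T. \tag{10}
$$

*(a)* Take $H=H_o$, so that $N=0$. By (10) and Lemma 2 with $n=0$,

$$
\mathcal T(p^{\mathrm R},H')\le\mathcal T(p,H_o)\qquad\text{for every design } p \text{ and every } H'\in\mathcal H .
$$

This inequality is trivial when its right side is infinite. Taking the supremum over $H'$ and the infimum over $p$, and then using (4), we get

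$$
\sup_{H'}\mathcal T(p^{\mathrm R},H')\le\inf_p\mathcal T(p,H_o)\le\mathcal T^*\le\sup_{H'}\mathcal T(p^{\mathrm R},H').
$$

The choice $p=p^{\mathrm R}$ in the preceding inequality shows that the supremum is attained at $H_o$.

*(b)* Take any $H\in\mathcal H_f(p)$ and run $p^{\mathrm R}$ under the same $H$, so that the event times are the same. Either $p^{\mathrm R}$ adopts a clearing plan before event $N$, or it is silent until $t_N$. In the second case its state at $t_N$ is $(E_0+N\varepsilon,Q_0)$, which has a clearing plan by (10). In both cases, Lemma 2 gives $\mathcal T(p^{\mathrm R},H)<\infty$. ∎

## Appendix D: Proof of Corollary 1

While $p^{\mathrm R}$ is silent, its state at $t_n$ is $(E_0+n\varepsilon,Q_0)$. By Lemma 1, this state has a clearing plan exactly when $n\ge m$. So $p^{\mathrm R}$ sends nothing before $t_m$, and by Lemma 2 it finishes if $t_m<\infty$. Together with Definition 1, this gives (7).

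By Theorem 1(a), $\mathcal T^*=\mathcal T(p^{\mathrm R},H_o)$. This equals $\hat T$ if $m=0$ and is infinite otherwise. ∎
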